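\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf Sharp Error Exponents for State-Parameter Estimation\\ in Th\'evenin Batteries of Unknown Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to powers of $L=\ln(1/\eps)$, the best worst-case accuracy of state-parameter estimation in a Th\'evenin battery with an unknown number of RC branches. The voltage is recorded continuously with noise at most $\eps$, the open-circuit voltage (OCV) map is known and has slope bounded away from zero, and all time constants are at most $1/a$. The resistances and initial polarization voltages are arbitrary within bounds on their totals. The unknowns are the state of charge (SOC), the capacity, and the free and step responses of the RC network. For tests of duration $T\geq1/a$, no bounded open-loop current gives a joint error below $\eps^{\gamma}$, where $\gamma=\frac2\pi(\arcsin\sqrt\rho+\sqrt{\rho(1-\rho)})$ and $\rho=\min\{1,\pi aT/(4L)\}$. Two equal rests separated by a short pulse attain this bound. We also find the error for each fixed current held constant over steps of length $\ell$, when the OCV map is a polynomial of degree $d$ and the current jumps at $d$ distinct charge levels. It is $\exp(-\sqrt{8am\ell L/\pi})$, where $m$ is the order of persistent excitation of the jumps. For an affine OCV map, both limits already apply to the SOC and capacity alone.
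\end{abstract}

\section{INTRODUCTION}

A battery management system infers the state of charge (SOC), the capacity and the impedance of a cell from its current and voltage. It usually does so with a Th\'evenin circuit having one or two RC branches. That number is a modeling choice, since measured cells show a whole distribution of relaxation times~\cite{schmidt}. It is therefore important to know what a record reveals when the number of branches is not prescribed, and which current reveals the most.

The available guarantees mostly concern a fixed order. Identifiability of RC circuits is studied in~\cite{alavi}, and Cram\'er--Rao bounds for the SOC, capacity and resistance are derived in~\cite{lin}. Work~\cite{jiang} analyzes the noise sensitivity of a one-branch fit to a short rest, and~\cite{wang} fits the circuit together with the open-circuit voltage (OCV) map. Paper~\cite{vincent} avoids a low-order realization by working with an impulse response obtained beforehand. Our starting point is the scheme of Khennoune, Tran, Dinh, Van Gorp and Moze~\cite{source}. They estimate all states and parameters of the two-branch model from rests, current jumps and charge throughput. Their identification of the branches uses two rests separated by a load and is proved exact for noise-free data. Their robustness theorem then takes the branches as known.

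The closest mathematical results concern a single unforced signal. Brown and Grabovsky~\cite{brown} found the arcsine exponent for extrapolating a completely monotone function to a finite time; see also~\cite{demanet}. Extrapolation to a limit with bounded weights leads to a constrained Chebyshev problem, for which~\cite{barre} gives upper bounds. Minimax rates for exponential sums of known order are treated in~\cite{katz}. For forced systems, persistent excitation decides which trajectories can be synthesized from exact data~\cite{willems}, and the time needed for worst-case identification of finite impulse responses is studied in~\cite{poolla}.

These works do not give the accuracy attainable when a noisy record mixes an unknown free response with the forced response of an unknown network. In particular, they do not say whether a rich driving current can outperform rests, or how much accuracy a given degree of excitation buys.

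We answer both questions up to powers of $\ln(1/\eps)$, where $\eps$ bounds the voltage noise. We assume a known increasing OCV map, a bound on the time constants, and bounds on the total resistance and initial polarization. Theorem~\ref{thm:design} gives the optimal error over \emph{all} bounded open-loop currents and all estimators, for tests at least as long as the bound on the time constants. The rest--load--rest pattern of~\cite{source}, with equal rests and a short load, turns out to be optimal. The lower bound comes from an uncertainty principle between the state and the parameters. Theorem~\ref{thm:sampled} gives the error for \emph{each} fixed sampled current, provided that the OCV map is a polynomial of degree $d$ and the current jumps at $d$ charge levels. Apart from the sampling period, the exponent depends on the current through one Hankel rank. The proofs use three classical tools: duality in optimal recovery~\cite{micchelli}, the three-lines theorem (combined with duality in~\cite{polyanskiy}), and minimal polynomial bases~\cite{forney,heinig}.

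\emph{Notations.} For a function on $[0,\infty)$, $\|\cdot\|_\infty$ is the supremum norm. For a finite real measure $k$, $\|k\|$ is its total variation and $\wt k(s):=\int e^{-st}dk(t)$. Convolution is denoted by $*$. We let $L:=\ln(1/\eps)$ and write $X\lesssim Y$ if $X\leq CL^CY$ for all sufficiently small $\eps$. We write $X\approx Y$ if $X\lesssim Y\lesssim X$. The positive constants $c$ and $C$ may change from line to line. They, and the threshold on $\eps$, depend only on the OCV map and the bounds in Assumptions~\ref{ass:battery} and~\ref{ass:current}, unless stated otherwise.

\section{SYSTEM DESCRIPTION AND ANALYSIS}

\subsection{Battery Model}

On a time interval $[0,T]$, consider
\begin{subequations}\label{eq:model}
\begin{align}
\dot x&=-\theta u,\\
\dot v_i&=-a_i(v_i-R_iu),\qquad i=1,\ldots,n,\\
y&=p(x)-\textstyle\sum_iv_i-R_su+w.
\end{align}
\end{subequations}
The SOC is $x$, the capacity is $1/\theta$, and $v_i$ is the voltage across a branch with resistance $R_i$ and time constant $1/a_i$. The current $u$ and the voltage $y$ are measured, and $w$ is noise. The model of~\cite{source} has $n=2$. We let $q(t):=\int_0^tu$, and measure voltages in units of the bound on the initial polarization.

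\begin{assumption}\label{ass:battery}
The map $p$ is known and continuous on $[0,1]$, and $p(x)-p(x')\geq m_p(x-x')$ for $x\geq x'$, with $m_p>0$. The order $n$ is finite and unknown. For known positive constants $a$, $\overline R$ and $\underline\theta<\overline\theta$,
\begin{gather*}
a_i\geq a,\qquad R_s,R_i>0,\qquad R_s+\textstyle\sum_iR_i\leq\overline R,\\
\textstyle\sum_i|v_i(0)|\leq1,\qquad\underline\theta\leq\theta\leq\overline\theta.
\end{gather*}
Moreover, $x(t)\in[0,1]$ and $|w(t)|\leq\eps$ on $[0,T]$.
\end{assumption}

\begin{assumption}\label{ass:current}
The current is measurable, known, and fixed in advance. It satisfies $|u|\leq\overline u$ and $\overline\theta(\max q-\min q)\leq1$.
\end{assumption}

The last condition says that the charge swing fits into the smallest possible capacity. As usual in observer design, the initial voltages $v_i(0)$ are free within their bound. They need not be generated by a past current. In all lemmas and proofs, we choose units with $a=\overline u=1$.

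\subsection{Estimation Error}

Individual branches cannot be recovered, since any branch can be split in two. The network enters the output only through its free response and its step response,
\begin{gather*}
f(t):=\textstyle\sum_iv_i(0)e^{-a_it},\\
H(t):=R_s+\textstyle\sum_iR_i(1-e^{-a_it}).
\end{gather*}
Indeed, if $G$ is the causal time-invariant operator with step response $H$, then
\begin{equation}\label{eq:io}
y=p(x(0)-\theta q)-f-Gu+w.
\end{equation}
The state is thus $(x(0),f)$ and the parameters are $(\theta,H)$. Together they determine the voltage under any continuation of the current. We collect them in $\xi:=(x(0),\theta,f,H)$, with norm $\max\{|x(0)|,|\theta|,\|f\|_\infty,\|H\|_\infty\}$. The \emph{minimax error} is
$$
E(u):=\inf_{\hat\xi}\ \sup\ \|\hat\xi(y)-\xi\|.
$$
The infimum is over all functions of the record $y|_{[0,T]}$, and the supremum is over all batteries and noises satisfying Assumption~\ref{ass:battery}. We define $E_x(u)$ and $E_\theta(u)$ in the same way for $x(0)$ alone and for $\theta$ alone.

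Call two batteries \emph{confusable} if their noise-free outputs differ by at most $2\eps$ on $[0,T]$. The average of these outputs is a possible record for both, so $E(u)$ is at least half their distance. Conversely, an estimator may return any battery consistent with the record, so $E(u)$ is at most the supremum of the distances between confusable batteries. The same holds for $E_x$ and $E_\theta$.

A \emph{transient} is a finite sum $\sum_ic_ie^{-s_it}$ with real $c_i$ and $s_i\geq1$. Let $\F_b(V)$ be the set of transients with all $s_i\geq b$ and $\sum_i|c_i|\leq V$, and let $\F(V):=\F_1(V)$. A \emph{signed network} is an operator $G$ as above with resistances of either sign. Its \emph{size} is $|R_s|+\sum_i|R_i|$. Any $f\in\F(1)$ and any signed network of size at most $\overline R/2$ arise as the differences between two batteries satisfying Assumption~\ref{ass:battery}. To see this, use a common list of rates, give the positive parts of the resistances to one battery and the negative parts to the other, and add the same small positive number to all of them.

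\subsection{The Accuracy Function}

For $\rho\in[0,1]$, let
$$
\gamma(\rho):=\tfrac2\pi\big(\arcsin\sqrt\rho+\sqrt{\rho(1-\rho)}\big),
$$
and let $\gamma(\rho):=1$ for $\rho\geq1$. Our results are expressed through
\begin{equation}\label{eq:Omega}
\Omega(\tau,\eps):=\eps^{\gamma(\pi a\tau/(2L))},
\end{equation}
which we abbreviate to $\Omega(\tau)$. Since $\gamma'(\rho)=\frac2\pi\sqrt{(1-\rho)/\rho}$ on $(0,1)$, the function $\gamma$ is nondecreasing and concave, with $\gamma(0)=0$. Hence $\eps\leq\Omega\leq1$, and for $\kappa\geq1$,
\begin{equation}\label{eq:concave}
\Omega(\kappa\tau)\geq\Omega(\tau)^\kappa\geq e^{-(\kappa-1)L}\,\Omega(\tau).
\end{equation}
In particular, changing $\tau$ by a factor $1+O(1/L)$ changes $\Omega(\tau)$ by a bounded factor. The definition also gives
\begin{equation}\label{eq:half}
\Omega(\tau,\eps^2)=\Omega(\tau/2,\eps)^2,
\end{equation}
and, for fixed $\tau$ and $\eps\to0$,
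\begin{equation}\label{eq:small}
\ln\Omega(\tau)=-\sqrt{8a\tau L/\pi}+o(1).
\end{equation}

\section{OPTIMAL ESTIMATION ACCURACY}

We first show that $\Omega(\tau)$ measures what can be learned from a relaxation of length $\tau$. We then treat arbitrary currents, and finally sampled ones.

\subsection{Extrapolation Over Rests}

\begin{lemma}\label{lem:three}
Let $\tau>0$, $\eps\in(0,1)$ and $b\geq1$.

(i) If $f\in\F(1)$ and $|f|\leq\eps$ on $[0,\tau]$, then $\|f\|_\infty\leq\Omega(\tau,\eps)$.

(ii) If $k$ is a measure on $[0,\tau]$ with $\eps\|k\|\leq1$ and $|\wt k(s)|\leq1$ for all $s\geq b$, then $|\wt k(0)|\leq1/\Omega(b\tau,\eps)$.
\end{lemma}

\begin{proof}
\emph{A two-constants inequality.} Let $g$ be holomorphic on $\re z>0$, with $|g(z)|\leq K_1e^{\mu\re z}$ there for some $\mu\in\R$, and $|g|\leq K_0$ on $(0,1]$. We claim that, for $\psi\in[0,\pi/2)$,
\begin{equation}\label{eq:three}
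|g(\sec\psi)|\leq K_0^{1-2\psi/\pi}K_1^{2\psi/\pi}e^{\mu\tan\psi}.
\end{equation}
For complex $\psi=\psi_1+i\psi_2$ with $0\leq\psi_1<\pi/2$, we have $\re\sec\psi>0$ and
$$
\re(\sec\psi-\tan\psi)=\frac{\cos\psi_1}{\sin\psi_1+\cosh\psi_2}\in[0,\cos\psi_1].
$$
So $g(\sec\psi)e^{-\mu\tan\psi}$ is holomorphic on this strip and bounded by $K_1e^{|\mu|\cos\psi_1}$. On $\psi_1=0$ it is bounded by $K_0$, because there $\sec\psi\in(0,1]$ and $\tan\psi$ is imaginary. Apply Hadamard's three-lines theorem on $0\leq\psi_1\leq\psi_*$ and let $\psi_*\to\pi/2$ to get~\eqref{eq:three}.

In the rest of the proof, $N:=2L/\pi$ and $\rho:=\tau/N$.

\emph{Part (i).} Take $g(z)=f(\tau z)$, $K_0=\eps$, $K_1=1$ and $\mu=-\tau$. Then
$$
\ln|f(\tau\sec\psi)|\leq-L+N\psi-\tau\tan\psi.
$$
If $\rho\geq1$, the right-hand side is at most $-L$. Otherwise, it is largest at $\cos^2\psi=\rho$, where it equals $-L\gamma(\rho)$. The points $\tau\sec\psi$ cover $[\tau,\infty)$, and $\eps\leq\Omega$ handles $[0,\tau]$.

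\emph{Part (ii).} By rescaling time, we may take $b=1$. The claim is trivial for $\rho\geq1$. For $\rho<1$, let
$$
s(z):=\frac{z^{-1}-(1-\rho)z}{\rho},\qquad g(z):=\wt k(s(z)).
$$
We have $s\geq1$ on $(0,1]$, and $-\re s(z)\leq\frac{1-\rho}{\rho}\re z$ for $\re z>0$. Thus~\eqref{eq:three} applies with $K_0=1$, $K_1=e^L$ and $\mu=N(1-\rho)$. At $\psi=\arcsin\sqrt\rho$, we have $s(\sec\psi)=0$, and the bound equals $e^{L\gamma(\rho)}$.
\end{proof}

\begin{lemma}\label{lem:rest}
Let $\tau\geq\tau_0>0$ and $V\geq1$. If $f\in\F(V)$ and $|c_0+c_1t-f(t)|\leq V\eps$ on $[0,\tau)$ for some $c_0,c_1\in\R$, then
$$
|c_0|+|c_1|+\|f\|_\infty\lesssim V\Omega(\tau),
$$
with constants depending only on $\tau_0$.
\end{lemma}

\begin{proof}
By homogeneity, take $V=1$. Let $\eta:=\min\{\tau_0,1\}/L$ and $\nabla f(t):=f(t)-f(t+\eta)$. The operator $\nabla$ maps $\F(1)$ into itself, and $|\nabla^2f|\leq4\eps$ on $[0,\tau-2\eta]$. Lemma~\ref{lem:three}(i) and~\eqref{eq:concave} give $\|\nabla^2f\|_\infty\leq C\Omega(\tau)$. Every $g\in\F(1)$ satisfies $|g(t)|\leq\eps$ for $t\geq L$. A telescoping sum therefore gives
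\begin{equation}\label{eq:telescope}
\|g\|_\infty\leq\lceil L/\eta\rceil\,\|\nabla g\|_\infty+\eps.
\end{equation}
Using this for $g=\nabla f$ and then for $g=f$, we obtain $\|f\|_\infty\leq CL^4\Omega(\tau)$. Evaluating the hypothesis at $t=0$ and $t=\tau_0/2$ bounds $c_0$ and $c_1$.
\end{proof}

\subsection{An Uncertainty Principle}

From now on, $b:=1+1/L$. A \emph{hidden perturbation} for $u$ is a tuple $(\alpha,\beta,f,G)$ such that $|\alpha|,|\beta|\leq1$, $f\in\F_b(1)$, $G$ is a signed network of size at most $1$ with rates at least $b$, and
\begin{equation}\label{eq:hidden}
|\alpha+\beta q-f-Gu|\leq\eps\quad\text{on }[0,T].
\end{equation}
Let $\omega_\alpha$ and $\omega_\beta$ be the suprema of $\alpha$ and $\beta$ over these tuples. The tuple $(\eps,0,0,0)$ shows that $\omega_\alpha\geq\eps$. Since $|q|\leq1/\overline\theta$, we also have $\omega_\beta\geq c\eps$.

When $p$ is affine, $\alpha$ and $\beta$ are errors in the SOC and in $\theta$. The next lemma shows that they obstruct estimation for every other $p$ as well.

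\begin{lemma}\label{lem:transfer}
Under Assumptions~\ref{ass:battery} and~\ref{ass:current}, $E(u)\gtrsim\max\{\omega_\alpha,\omega_\beta\}$. If $p$ is affine, then also $E_x(u)\geq c\,\omega_\alpha$ and $E_\theta(u)\geq c\,\omega_\beta$.
\end{lemma}

\begin{proof}
Take $\theta=(\underline\theta+\overline\theta)/2$, and choose $x(0)$ so that the range of $x$ is centered in $[0,1]$. By Assumption~\ref{ass:current}, all perturbations of $(x(0),\theta)$ smaller than a fixed constant remain admissible. Fix a hidden perturbation, and let $H$ be the step response of its network.

\emph{Affine map.} Let $p_1$ be the slope of $p$. Perturb $(x(0),\theta)$ by $c(\alpha,-\beta)/p_1$, and realize $cf$ and $cG$ as differences between the two batteries. For small $c$, they are admissible, and they are confusable by~\eqref{eq:io} and~\eqref{eq:hidden}. This proves the second claim.

\emph{General map.} We move $\alpha$ and $\beta$ into the network with the causal filter $\K r:=r-e^{-\cdot}*r$. It increases the supremum on $[0,T]$ by a factor of at most two, and
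$$
\K1=e^{-t},\qquad\K e^{-st}=\frac{se^{-st}-e^{-t}}{s-1}.
$$
For $s\geq b$, the last function belongs to $\F(2L+1)$ and has zero integral over $[0,\infty)$. Define
$$
f_1:=\K f-\alpha e^{-t},\qquad H_1:=\K H-\beta(1-e^{-t}).
$$
Then $f_1\in\F(CL)$, and $H_1$ is the step response of a signed network $G_1$ of size at most $CL$. Since $\K q=e^{-\cdot}*u$, filtering the expression in~\eqref{eq:hidden} gives $|f_1+G_1u|\leq2\eps$ on $[0,T]$.

Realize $(c/L)f_1$ and $(c/L)G_1$ as differences between two batteries with the \emph{same} $x(0)$ and $\theta$. These batteries are confusable, so
$$
E(u)\geq(c/L)\max\{\|f_1\|_\infty,\|H_1\|_\infty\}.
$$
Now $H_1(\infty)=-\beta$, which gives $E(u)\gtrsim\omega_\beta$. Also $\int_0^\infty f_1=-\alpha$, and splitting the integral at $2L$ gives $|\alpha|\leq2L\|f_1\|_\infty+CL\eps^2$. As $\omega_\alpha\geq\eps$, we obtain $E(u)\gtrsim\omega_\alpha$.
\end{proof}

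A suitable current can make either $\omega_\alpha$ or $\omega_\beta$ small. The key fact is that no current can make their product small.

\begin{lemma}\label{lem:uncertainty}
Let $u$ be measurable with $|u|\leq1$. Then $\omega_\alpha\geq\Omega(T)/4$. If $T\geq1$, then
\begin{equation}\label{eq:uncertainty}
\omega_\alpha\,\omega_\beta\geq\frac{\Omega(T/2)^2}{30\,T}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Duality.} We use only networks of the form $Gu=h*u$ with $h\in\F_b(1)$, which have size at most $1$. Let $\omega_0\leq\omega_\alpha$ and $\omega_1\leq\omega_\beta$ be the corresponding suprema of $\alpha$ and $\beta$.

Consider the linear space of tuples $z=(\alpha,\beta,f,h)$, where $f$ and $h$ are transients with rates at least $b$. Let $\|z\|$ be the largest of $|\alpha|$, $|\beta|$ and the sums of the absolute coefficients of $f$ and of $h$. Put
$$
r_z:=\alpha+\beta q-f-h*u\in C[0,T].
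$$
Equip pairs $(z,r)$ with the norm $\max\{\|z\|,\sup_{[0,T]}|r|/\eps\}$. On the subspace of pairs $(z,r_z)$, the functional $\alpha$ has norm $\omega_0$. By the Hahn--Banach and Riesz theorems, there is a measure $k_0$ on $[0,T]$ such that
$$
\eps\|k_0\|\leq\omega_0,\qquad\Big|\alpha-\int r_z\,dk_0\Big|\leq\omega_0\|z\|\quad\text{for all }z.
$$
Let $k_1$ be the analogous measure for $\beta$, with $\omega_1$ in place of $\omega_0$.

Extend $u$ by zero, and let $\check u(t):=u(-t)$. The function $k_j*\check u$ is supported in $[-T,T]$. Let $P_j$ and $P_j^-$ be its restrictions to $[0,T]$ and $[-T,0)$, viewed as measures. Then $\|P_j\|\leq T\|k_j\|$, and Fubini's theorem gives
$$
\int(e^{-s\cdot}*u)\,dk_j=\wt P_j(s).
$$
In particular, $\int q\,dk_j=\wt P_j(0)$. Testing the duality inequalities on tuples with a single nonzero term, we obtain
\begin{align*}
&|1-\wt k_0(0)|\leq\omega_0,&&|\wt P_0(0)|\leq\omega_0,\\
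&|\wt k_1(0)|\leq\omega_1,&&|1-\wt P_1(0)|\leq\omega_1,\\
&|\wt k_j(s)|\leq\omega_j,&&|\wt P_j(s)|\leq\omega_j\qquad(s\geq b).
\end{align*}

\emph{Separate bounds.} By~\eqref{eq:concave}, $\Omega(b\tau)\geq\Omega(\tau)/e$. Applying Lemma~\ref{lem:three}(ii) to $k_0/\omega_0$ gives $1-\omega_0\leq e\,\omega_0/\Omega(T)$, so $\omega_0\geq\Omega(T)/4$. For $T\geq1$, applying it to $P_1/(T\omega_1)$ gives $\omega_1\geq\Omega(T)/(4T)$.

If $\omega_0+\omega_1>1/2$, then one of the two exceeds $1/4$, so $\omega_0\omega_1\geq\Omega(T)/(16T)$. Since $\Omega(T)\geq\Omega(T/2)^2$, this proves~\eqref{eq:uncertainty}. We may thus suppose that $\omega_0+\omega_1\leq1/2$.

\emph{The determinant.} Define
$$
W:=k_0*P_1-k_1*P_0.
$$
This measure is supported in $[0,2T]$. Convolution is commutative, so $k_0*(P_1+P_1^-)=k_1*(P_0+P_0^-)$. Therefore
$$
W=k_1*P_0^--k_0*P_1^-,
$$
which is supported in $[-T,T]$. Hence $W$ is supported in $[0,T]$, whatever the current.

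The bounds above give $\eps^2\|W\|\leq2T\omega_0\omega_1$, and $|\wt W(s)|\leq2\omega_0\omega_1$ for $s\geq b$. They also give
$$
\wt W(0)\geq(1-\omega_0)(1-\omega_1)-\omega_0\omega_1\geq\tfrac12.
$$
Apply Lemma~\ref{lem:three}(ii) to $W/(2T\omega_0\omega_1)$, with $\eps^2$ in place of $\eps$. Using~\eqref{eq:half}, we get
$$
\frac12\leq\frac{2T\omega_0\omega_1}{\Omega(bT,\eps^2)}=\frac{2T\omega_0\omega_1}{\Omega(bT/2)^2}\leq\frac{2e^2T\omega_0\omega_1}{\Omega(T/2)^2}.
$$
Since $4e^2<30$, this proves~\eqref{eq:uncertainty}.
\end{proof}

\subsection{The Optimal Current}

Let $u_*$ equal $\overline u$ on an interval $[t_1,t_2)$ of length $1/(aL)$ centered at $T/2$, and zero elsewhere. It satisfies Assumption~\ref{ass:current} for small $\eps$.

\begin{theorem}\label{thm:design}
Suppose that Assumption~\ref{ass:battery} holds and $T\geq1/a$. Then every current $u$ satisfying Assumption~\ref{ass:current} has
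\begin{equation}\label{eq:design}
E(u)\gtrsim\Omega(T/2),\quad\text{while}\quad E(u_*)\approx\Omega(T/2).
\end{equation}
If $p$ is affine, then every such current also satisfies
\begin{equation}\label{eq:product}
E_x(u)\,E_\theta(u)\gtrsim\Omega(T/2)^2.
\end{equation}
The constants do not depend on $T$ or $u$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} If $T\leq2L$, Lemma~\ref{lem:uncertainty} gives $\omega_\alpha\omega_\beta\geq\Omega(T/2)^2/(60L)$. If $T>2L$, then $\Omega(T/2)=\eps$ and $\omega_\alpha\omega_\beta\geq c\eps^2$. In both cases, Lemma~\ref{lem:transfer} gives~\eqref{eq:product} and the lower bound in~\eqref{eq:design}.

\emph{First rest.} Consider two batteries that are confusable under $u_*$. Let $f$ and $H$ denote the differences of their free and step responses, and let $F(q)$ be the difference of their OCVs at charge $q$. Write $\eta:=1/L$ and $\Omega:=\Omega(T/2)$. Each rest has length $(T-\eta)/2$, and $\Omega((T-\eta)/2)\leq C\Omega$ by~\eqref{eq:concave}. On the first rest, $|F(0)-f|\leq2\eps$. By Lemma~\ref{lem:rest},
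$$
|F(0)|+\|f\|_\infty\lesssim\Omega.
$$

\emph{Second rest.} For $t\in[0,T-t_2]$, we have
$$
|F(\eta)-f(t_2+t)-H(t+\eta)+H(t)|\leq2\eps.
$$
The last three terms form a transient in $\F(C)$. Lemma~\ref{lem:rest} and the bound on $f$ give
$$
|F(\eta)|+\|H(\cdot+\eta)-H\|_\infty\lesssim\Omega.
$$
By~\eqref{eq:telescope}, it follows that $\|H-H(\infty)\|_\infty\lesssim\Omega$.

\emph{Jump and throughput.} At $t=t_1$, we have $|F(0)-f(t_1)-H(0)|\leq2\eps$. So $|H(0)|\lesssim\Omega$, and hence $\|H\|_\infty\lesssim\Omega$. The two SOCs differ by at most $|F(0)|/m_p$ before the pulse and by at most $|F(\eta)|/m_p$ after it. Thus the two values of $\theta$ differ by at most $(|F(0)|+|F(\eta)|)/(m_p\eta)\lesssim\Omega$. This proves $E(u_*)\lesssim\Omega$.
\end{proof}

\begin{remark}\label{rem:time}
Theorem~\ref{thm:design} identifies the shortest test that gives an error of order $\eps^{1-o(1)}$. Its duration is
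$$
T=\Big(\frac4\pi+o(1)\Big)\frac{\ln(1/\eps)}{a}.
$$
The theorem also limits observers. Let $p$ be affine. Suppose that, under some current satisfying Assumption~\ref{ass:current}, an observer guarantees
$$
|\hat x(T)-x(T)|+|\hat\theta(T)-\theta|\leq C_1e^{-\lambda T}+C_2\eps
$$
for all $T$, all small $\eps$, and all batteries in Assumption~\ref{ass:battery}. Then $\lambda\leq\pi a/4$. Indeed, $x(0)=x(T)+\theta q(T)$ and $q$ is bounded. So taking $\eps=e^{-\lambda T}$ in~\eqref{eq:product} and letting $T\to\infty$ forces $\gamma(\pi a/(4\lambda))=1$. With two \emph{known} branches, the estimator of~\cite{source} has the larger rate $a$. That rate cannot be kept uniformly over networks of unknown order.
\end{remark}

\subsection{Sampled Driving Currents}

In operation, the current is imposed by the load. We now fix a current and determine its exact value for estimation. Constants in this subsection may depend on that current.

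Let $T=M\ell$, and let $u=u_k$ on $[k\ell,(k+1)\ell)$ for $0\leq k<M$, with $u(T)=u_{M-1}$. Put $\delta_0:=u_0$, $\delta_k:=u_k-u_{k-1}$ for $k\geq1$, and $q_k:=q(k\ell)$. Let $m$ be the largest $j$ for which the Hankel matrix
\begin{equation}\label{eq:hankel}
\begin{pmatrix}
\delta_1&\delta_2&\cdots&\delta_{M-j}\\
\vdots&\vdots&&\vdots\\
\delta_j&\delta_{j+1}&\cdots&\delta_{M-1}
\end{pmatrix}
\end{equation}
has rank $j$. This is the order of persistent excitation~\cite{willems} of the jumps. It can be computed from the measured current, and $m\leq M/2$.

\begin{assumption}\label{ass:sampled}
The current has the above form, and $p$ is a polynomial of degree $d\geq1$. The charges $q_k$ with $1\leq k<M$ and $\delta_k\neq0$ take at least $d$ distinct values.
\end{assumption}

This assumption implies $m\geq1$. Let $\Delta(z):=\sum_{k<M}\delta_kz^k$. A \emph{relation} is a pair $(A,B)$ of real polynomials with $A\equiv B\Delta\pmod{z^M}$, and its degree is $\max\{\deg A,\deg B\}$. The following fact is standard in the theory of minimal bases~\cite{forney,heinig}. We include the proof.

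\begin{lemma}\label{lem:split}
There are relations $(A_1,B_1)$ and $(A_2,B_2)$, of degrees $m_1=m$ and $m_2=M-m$, such that
$$
A_1B_2-A_2B_1=z^M,\qquad(A_1(1),B_1(1))\neq(0,0).
$$
\end{lemma}

\begin{proof}
The relations form a free $\R[z]$-module with basis $(z^M,0)$, $(\Delta,1)$. So every basis has determinant $z^M$, up to a nonzero constant. Choose a basis whose degrees $m_1\leq m_2$ have the smallest sum, and normalize its determinant to $z^M$. Its two leading coefficient vectors are independent, since otherwise $m_2$ could be lowered. Therefore $m_1+m_2=M$, and every nonzero relation has degree at least $m_1$.

For $j<M$, a nonzero relation of degree at most $j$ exists if and only if some nonzero $B$ with $\deg B\leq j$ makes the coefficients of $z^{j+1},\ldots,z^{M-1}$ in $B\Delta$ vanish. This says that the matrix~\eqref{eq:hankel} with $j+1$ rows has dependent rows. Hence $m_1=m$. The last claim follows by evaluating the determinant at $z=1$.
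\end{proof}

The proof below uses these two relations to turn the record into two relaxations, of lengths $m\ell$ and $T-m\ell$, even if the current never rests. The shorter one sets the error.

\begin{theorem}\label{thm:sampled}
Under Assumptions~\ref{ass:battery}, \ref{ass:current} and~\ref{ass:sampled}, we have $E(u)\approx\Omega(m\ell)$. That is, as $\eps\to0$,
\begin{equation}\label{eq:sampled}
\ln E(u)=-\sqrt{\frac{8\,a\,m\,\ell}{\pi}\ln\frac1\eps}+O\Big(\ln\ln\frac1\eps\Big).
\end{equation}
If $d=1$, then~\eqref{eq:sampled} also holds for $\max\{E_x(u),E_\theta(u)\}$. If $d\geq3$, then $\max\{E_x(u),E_\theta(u)\}\leq CL^2\eps$.
\end{theorem}

\begin{proof}
Let $\tau:=m\ell$. Extend functions on $[0,\infty)$ by zero to negative times, and let $D$ be the delay by $\ell$. A signed network with step response $H$ satisfies
\begin{equation}\label{eq:delay}
Gu-\beta q=\Delta(D)Z\ \text{ on }[0,T),\quad Z(t):=H(t)-\beta t.
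\end{equation}

\emph{Lower bound.} Apply Lemma~\ref{lem:uncertainty} to the zero current on $[0,\tau]$. It gives $\alpha_*\in[\Omega(\tau)/5,1]$ and $f_*\in\F_b(1)$ with $|\alpha_*-f_*|\leq\eps$ on $[0,\tau]$. Write $A_1=\sum_jA_{1j}z^j$ and $B_1=\sum_jB_{1j}z^j$. Define
$$
\phi(t):=\begin{cases}
\alpha_*-f_*(t),&\text{if }A_1(1)\neq0,\\
\int_0^t(\alpha_*-f_*),&\text{if }A_1(1)=0.
\end{cases}
$$
In both cases, $|\phi|\leq C\eps$ on $[0,\tau]$. For $t\geq0$, let
\begin{gather*}
g(t):=\textstyle\sum_{j=0}^mA_{1j}\,\phi(t+\tau-j\ell),\\
Z(t):=\textstyle\sum_{j=0}^mB_{1j}\,\phi(t+\tau-j\ell),
\end{gather*}
and $\phi_+(t):=\phi(t+\tau)$. The $j$th shifted copy of $\phi$ differs from $D^j\phi_+$ only for $0\leq t<j\ell$, where its argument lies in $[0,\tau]$. Hence $g=A_1(D)\phi_++O(\eps)$ and $Z=B_1(D)\phi_++O(\eps)$, uniformly in time. The polynomial $A_1-B_1\Delta$ is divisible by $z^M$, so $(A_1-B_1\Delta)(D)\phi_+$ vanishes before time $T$. We conclude that
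\begin{equation}\label{eq:null}
|g-\Delta(D)Z|\leq C\eps\quad\text{on }[0,T).
\end{equation}

In both cases, $g$ has no linear term. So $g=\alpha-f$ and $Z=H-\beta t$, where $f\in\F_b(C)$, $|\alpha|,|\beta|\leq C$, and $H$ is the step response of a signed network of size at most $C$ with rates at least $b$. In the first case, $\alpha=A_1(1)\alpha_*$. In the second, $\beta=-B_1(1)\alpha_*$, and $B_1(1)\neq0$ by Lemma~\ref{lem:split}. By~\eqref{eq:delay} and~\eqref{eq:null}, dividing by a constant gives a hidden perturbation. The bound extends to $t=T$ by continuity. Thus $\max\{\omega_\alpha,\omega_\beta\}\geq c\,\Omega(\tau)$, and Lemma~\ref{lem:transfer} gives both lower bounds.

\emph{Curvature of the OCV.} For the upper bounds, take two confusable batteries, and let $F$, $f$ and $H$ be their differences as in the proof of Theorem~\ref{thm:design}. Then $F$ is a polynomial of degree at most $d$, and
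$$
r:=F(q)-f-\Delta(D)H
$$
satisfies $|r|\leq2\eps$ on $[0,T)$. We show that $F$ is almost affine.

Let $k\geq1$ with $\delta_k\neq0$. For $|\sigma|<\ell$, we have
$$
r(k\ell+\sigma)=\begin{cases}
F(q_k+u_{k-1}\sigma)-J_k(\sigma),&\sigma<0,\\
F(q_k+u_k\sigma)-J_k(\sigma)-\delta_kH(\sigma),&\sigma\geq0,
\end{cases}
$$
where
$$
J_k(\sigma):=f(k\ell+\sigma)+\textstyle\sum_{i<k}\delta_iH((k-i)\ell+\sigma).
$$
The function $J_k$ is holomorphic and bounded by $C$ on the disc $|\sigma|<\ell$, because all its arguments have positive real part.

For two such indices $k$ and $j$, the term $H(\sigma)$ cancels in
$$
r(k\ell+\sigma)/\delta_k-r(j\ell+\sigma)/\delta_j.
$$
This $O(\eps)$ function equals $J+\Pi_-$ for $\sigma<0$ and $J+\Pi_+$ for $\sigma\geq0$. Here $J$ is holomorphic and bounded by $C$ on the disc, and $\Pi_\pm$ are polynomials of degree at most $d$ with
$$
\Pi_+'(0)-\Pi_-'(0)=F'(q_k)-F'(q_j).
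$$
Let $J^\circ$ be the Taylor polynomial of $J$ of degree $\nu:=d+\lceil L/\ln2\rceil$. By Cauchy's estimates, $|J-J^\circ|\leq C\eps$ for $|\sigma|\leq\ell/2$. Markov's inequality states that a polynomial $\Pi$ of degree at most $\nu$ satisfies $\sup_I|\Pi'|\leq2\nu^2|I|^{-1}\sup_I|\Pi|$ on any interval $I$. Apply it to $J^\circ+\Pi_-$ on $[-\ell/2,0]$ and to $J^\circ+\Pi_+$ on $[0,\ell/2]$, and subtract the derivatives at $0$. This gives
$$
|F'(q_k)-F'(q_j)|\leq CL^2\eps.
$$
Since $\deg F'\leq d-1$ and there are $d$ distinct jump levels, interpolation shows that the coefficients of $q^2,\ldots,q^d$ in $F$ are $O(L^2\eps)$. For $d=1$, this statement is empty.

Write $p(x)=\sum_ip_ix^i$. Up to sign, the two highest coefficients of $p(x(0)-\theta q)$ are $p_d\theta^d$ and $\theta^{d-1}(d\,p_dx(0)+p_{d-1})$. If $d\geq3$, each differs by $O(L^2\eps)$ between the two batteries. Since $\theta\geq\underline\theta>0$, so do $\theta$ and $x(0)$. This proves the last claim of the theorem.

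\emph{Two relaxations.} Let $\alpha+\beta q$ be the affine part of $F$, and put $g:=\alpha-f$ and $Z:=H-\beta t$. By the previous step and~\eqref{eq:delay},
$$
|g-\Delta(D)Z|\leq CL^2\eps\quad\text{on }[0,T).
$$
Apply $B_i(D)$, and use $B_i\Delta\equiv A_i\pmod{z^M}$. We find that $B_i(D)g-A_i(D)Z$ is $O(L^2\eps)$ on $[0,T)$ for $i=1,2$.

Let $S$ be the advance by $\ell$, acting on functions on $[0,\infty)$. Let $A_i^*(z):=z^{m_i}A_i(1/z)$ and $B_i^*(z):=z^{m_i}B_i(1/z)$, and define
$$
\phi_i:=B_i^*(S)g-A_i^*(S)Z.
$$
Then $\phi_i(t)=(B_i(D)g-A_i(D)Z)(t+m_i\ell)$. So $\phi_i$ is $O(L^2\eps)$ on $[0,(M-m_i)\ell)$, which contains $[0,\tau)$. Moreover, $\phi_i$ is an affine function plus a transient in $\F(C)$, because advances preserve this form and do not increase the coefficients of a transient. By Lemma~\ref{lem:rest}, its two affine coefficients and the supremum of its transient are all $\lesssim\Omega(\tau)$.

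\emph{Inversion.} Since $m_1+m_2=M$, Lemma~\ref{lem:split} gives $A_1^*B_2^*-A_2^*B_1^*=1$. Hence
\begin{align*}
g&=A_1^*(S)\phi_2-A_2^*(S)\phi_1,\\
Z&=B_1^*(S)\phi_2-B_2^*(S)\phi_1.
\end{align*}
The decomposition into an affine part and a transient is unique. Therefore
$$
|\alpha|+|\beta|+\|f\|_\infty+|H(\infty)|+\|H-H(\infty)\|_\infty\lesssim\Omega(\tau).
$$
It follows that $|F(q(t))|\lesssim\Omega(\tau)$ on $[0,T]$. By Assumption~\ref{ass:battery}, the two SOC trajectories differ by $\lesssim\Omega(\tau)$. As $q$ is not constant, the same bound holds for the two values of $\theta$. Thus $E(u)\lesssim\Omega(\tau)$, and~\eqref{eq:sampled} follows from~\eqref{eq:small}.
\end{proof}

\begin{remark}
For $d\geq3$, the SOC and capacity are recovered almost to the noise level, although the joint error decays more slowly than every power of $\eps$. For $d=1$, the pair formed by the SOC and capacity is as hard to estimate as the whole model. The lower bound on $E(u)$ in Theorem~\ref{thm:sampled} uses only $m\geq1$, and holds for any $p$ in Assumption~\ref{ass:battery}.
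\end{remark}

\begin{remark}
The upper bounds are attained by any battery consistent with the record. In the setting of Theorem~\ref{thm:sampled}, one may also replace $p(x(0)-\theta q)$ by a free polynomial of degree at most $d$ in $q$. Consistency is then a convex constraint on that polynomial, $f$ and $H$. The proof shows that the OCV along the record, $f$ and $H$ are still recovered with error $\lesssim\Omega(m\ell)$. The map $p$ is needed only to convert the result into SOC and capacity. We do not analyze the discretization of this convex problem.
\end{remark}

\section{ILLUSTRATIONS}

The figures below are evaluations of the exponents. They omit the logarithmic factors and constants, which can be significant at practical noise levels.

\subsection{Test Duration}

Take $1/a=72$~(s), the slow time constant used in~\cite{source}, and $\eps=10^{-3}$. The threshold of Remark~\ref{rem:time} is $T_*=4L/(\pi a)$, about $633$~(s). For shorter tests, Theorem~\ref{thm:design} gives the following optimal exponents.
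\begin{center}
\begin{tabular}{c|cccccc}
$T/T_*$&$0.15$&$0.25$&$0.5$&$0.75$&$1$\\\hline
$\gamma$&$0.48$&$0.61$&$0.82$&$0.94$&$1$
\end{tabular}
\end{center}
Half of the threshold time already gives $82\%$ of the exponent. For comparison, waiting twice for a transient $e^{-at}$ to fall below $\eps$ takes $2L/a$, about $995$~(s).

\subsection{Current Profiles}

The order $m$ is explicit for common profiles.
\begin{enumerate}
\item \emph{One jump} at time $k\ell$ gives $m=\min\{k,M-k\}$. For an affine OCV map and even $M$, a single jump at the midpoint has the optimal exponent.
\item \emph{A generic profile} gives $m=\lfloor M/2\rfloor$. Indeed, a maximal minor of~\eqref{eq:hankel} is a polynomial in the samples, and the first example shows that it is nonzero. So if $M>d$, almost every admissible profile has the largest possible order, without containing any rest.
\item \emph{A profile with period $P$ samples} gives $m\leq P-1$, because any $P$ consecutive jumps sum to zero. Repeating it for longer cannot raise $m$ above this value.
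\end{enumerate}
For example, a generic $1$~(Hz) profile of $1400$~(s) has $m\ell=700$~(s). A profile of the same length that repeats a $20$~(s) pattern has $m\ell\leq19$~(s). The leading terms in~\eqref{eq:sampled} then differ by a factor greater than six.

\section{CONCLUSION}

For Th\'evenin batteries of unknown order, with a known increasing OCV map and bounded time constants, resistance and initial polarization, we found the minimax error of joint state-parameter estimation up to logarithmic factors. No open-loop test of duration $T\geq1/a$ improves on the accuracy $\Omega(T/2)$, and two equal rests around a pulse attain it. With a polynomial OCV map and enough jump levels, a given sampled current attains exactly $\Omega(m\ell)$, where $m$ is the excitation order of its jumps.

The lower bounds allow the order to grow as the noise decreases, so they do not apply to a fixed known order. The upper bounds use a continuous voltage record and an exact current. Sampled voltages, feedback-designed currents, and the exact logarithmic factors remain open.

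\begin{thebibliography}{99}

\bibitem{schmidt} J.~P. Schmidt, P.~Berg, M.~Sch\"onleber, A.~Weber, and E.~Ivers-Tiff\'ee, ``The distribution of relaxation times as basis for generalized time-domain models for Li-ion batteries,'' \emph{J. Power Sources}, vol.~221, 2013.

\bibitem{alavi} S.~M.~M. Alavi, A.~Mahdi, S.~J. Payne, and D.~A. Howey, ``Identifiability of generalized Randles circuit models,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~25, no.~6, 2017.

\bibitem{lin} X.~Lin and A.~G. Stefanopoulou, ``Analytic bound on accuracy of battery state and parameter estimation,'' \emph{J. Electrochem. Soc.}, vol.~162, no.~9, pp.~A1879--A1891, 2015.

\bibitem{jiang} S.~Jiang, J.~Shi, and S.~Moura, ``Relax, estimate, and track: a simple battery state-of-charge and state-of-health estimation method,'' arXiv:2408.01127, 2024.

\bibitem{wang} Y.~Wang \emph{et al.}, ``Continuous-time system identification and OCV reconstruction of Li-ion batteries via regularized least squares,'' arXiv:2509.21116, 2025.

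\bibitem{vincent} T.~L. Vincent and M.~B. Wakin, ``Bounds on prediction error when using an impulse response/equilibrium model structure,'' arXiv:2605.30691, 2026.

\bibitem{source} W.~Khennoune, G.~Q.~B. Tran, T.~N. Dinh, J.~Van Gorp, and M.~Moze, ``Robust state-parameter estimation in second-order Th\'evenin batteries,'' arXiv preprint, Nov. 2026.

\bibitem{brown} H.~J. Brown and Y.~Grabovsky, ``On feasibility of extrapolation of completely monotone functions,'' arXiv:2401.15178, 2024.

\bibitem{demanet} L.~Demanet and A.~Townsend, ``Stable extrapolation of analytic functions,'' arXiv:1605.09601, 2016.

\bibitem{barre} M.~Barr\'e, A.~Taylor, and A.~d'Aspremont, ``Convergence of constrained Anderson acceleration,'' arXiv:2010.15482, 2020.

\bibitem{katz} R.~Katz, N.~Diab, and D.~Batenkov, ``On the accuracy of Prony's method for recovery of exponential sums with closely spaced exponents,'' arXiv:2302.05883, 2023.

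\bibitem{willems} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, no.~4, 2005.

\bibitem{poolla} K.~Poolla and A.~Tikku, ``On the time complexity of worst-case system identification,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~5, 1994.

\bibitem{micchelli} C.~A. Micchelli and T.~J. Rivlin, ``A survey of optimal recovery,'' in \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977.

\bibitem{polyanskiy} Y.~Polyanskiy and Y.~Wu, ``Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens,'' arXiv:1902.05616, 2019.

\bibitem{forney} G.~D. Forney, Jr., ``Minimal bases of rational vector spaces, with applications to multivariable linear systems,'' \emph{SIAM J. Control}, vol.~13, no.~3, 1975.

\bibitem{heinig} G.~Heinig and K.~Rost, \emph{Algebraic Methods for Toeplitz-like Matrices and Operators}. Birkh\"auser, 1984.

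\end{thebibliography}

\end{document}
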